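# On asymptotically optimal decimation tests for random number generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomness tests based on universal codes are known to have the same p-value exponent as the Neyman–Pearson test for every stationary ergodic source. We study how far this extends to tests that read only some of the digits. It extends to every set of positions of positive lower density. On the primes or the squares it fails completely: every test has exponent 0 against some source for which the Neyman–Pearson exponent is 1. Suppose next that digit $t$ is read independently with probability $d(t)$, where $d$ decreases to 0 and is eventually at least $t^{\gamma-1}$ for some $\gamma>0$. Then a single test attains the lower (liminf) Neyman–Pearson exponent for all stationary ergodic sources if and only if $d(2^t)/d(t)\to1$. For smooth schedules of the critical order $r^{\log^*t}$, $0<r<1$, a lower Neyman–Pearson exponent $c$ guarantees exactly $\max\{0,1-(1-c)/r\}$ to the best test. A test built from the Lempel–Ziv code attains this value.

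**Keywords:** randomness testing, decimation, p-value, universal code, stationary ergodic source, iterated logarithm.

## I. Introduction

Statistical tests for random number generators can be compared by how fast their p-values decrease on a defective generator. Ryabko [1] made this comparison for generators modelled by a stationary ergodic source $\nu$. The p-value of the Neyman–Pearson (NP) test, which knows $\nu$, has exponent $1-h(\nu)$, where $h$ is the Shannon entropy. The tests of [2], which use a universal code and do not know $\nu$, have the same exponent. To first order, therefore, knowledge of the generator is worth nothing.

These results are illustrated in [1] by a *decimation test*, which reads every second digit of a memoryless source. Here we ask how strongly a general stationary ergodic source can be decimated before knowledge of it begins to matter. The comparison is always with the NP test that reads the same digits.

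The answer has two parts. Suppose first that a test must match the NP exponent at all large sample sizes. This is possible if a positive fraction of the digits is read. It is impossible if the step of the decimation tends to infinity, however slowly, provided that many more than $\log n$ of the first $n$ digits are read.

Suppose next that only the lower limits of the exponents are compared, and that digits are read at random with decreasing probability. Then some vanishing densities are harmless, and the boundary lies at the scale of the iterated logarithm $\log^*t$. At density $1/\log^*t$ nothing is lost. At density $1/\log\log\cdots\log t$, with any fixed number of logarithms, everything can be lost. For the regular schedules in between we find the exact loss.

The closest earlier results concern complete samples. Shields [3] proved that universal codes have no universal redundancy rate. Dębowski [4] used random hierarchical pools of words to construct sources whose code lengths are of larger order than their block entropies. These effects are of size $o(n)$, and the results do not say whether they are visible on a prescribed sparse set. In topological dynamics, Pavlov [5] showed that a minimal subshift of zero entropy can realize every sequence on a set of zero Banach density. We need something different: each source must produce very few patterns on the set, while a mixture of the sources has nearly full entropy there.

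Our construction is a variant of Dębowski's. The new ingredient is a bound on the min-entropy of all sufficiently sparse projections (Lemma 2). The matching test uses the familiar principle that $n$ digits reveal the statistics of blocks of logarithmic length; see Ornstein and Weiss [6].

Section II gives the definitions. Section III compares tests with the NP test at every sample size, and Section IV finds the threshold for random decimation. All proofs are in the Appendix.

## II. Definitions

### 1) Decimated samples and p-values

Logarithms are binary and intervals consist of integers. A *source* is a stationary ergodic measure $\nu$ on binary sequences $x=x_1x_2\ldots$. The null hypothesis is the uniform measure $\mu_U$. For a finite set $F$ of positions, $x_F$ is the restriction of $x$ to $F$, and $\nu(x_F)$ is its probability.

A *reading set* is a set $A\subset\mathbb N$ such that $A_n=A\cap[1,n]$ satisfies $|A_n|/\log n\to\infty$. A *test* $\tau$ specifies a real statistic on $\{0,1\}^F$ for every $n$ and every $F\subset[1,n]$. Thus a test knows which positions were read, and its computation is unrestricted. The p-value of $y\in\{0,1\}^F$ is
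$$\pi_\tau(y)=2^{-|F|}\,|\{z\in\{0,1\}^F:\tau(z)\ge\tau(y)\}|.$$
The *exponent* per digit read and the *lower exponent* are
$$e_\tau(n)=-\frac{\log\pi_\tau(x_{A_n})}{|A_n|}\in[0,1],\qquad c_\tau=\liminf_{n\to\infty}e_\tau(n).$$
The NP test uses the statistic $\nu(y)$. For $A=\mathbb N$ these are the quantities studied in [1].

For $F=\{t_1<\dots<t_k\}$ put
$$\kappa(F)=\sum_{i<k}\frac1{t_{i+1}-t_i}.$$
This quantity does not increase when points are removed. We call $A$ *thin* if $\kappa(A_n)=o(|A_n|)$. Every set whose gaps tend to infinity is thin.

### 2) Tests based on codes

Let $\phi$ be a code that is uniquely decodable on the words of each length. It is *universal* if $|\phi(x_1\ldots x_n)|/n\to h(\nu)$ almost surely for every source. We associate with $\phi$ the test whose statistic is
$$Q_\phi(y)=\sum_{z\in\{0,1\}^n:\ z_F=y}2^{-|\phi(z)|}.\tag{1}$$
By Kraft's inequality, $\sum_yQ_\phi(y)\le1$. When all digits are read, this test has the same p-value as the test in [1]. We write $e_\phi$ for its exponent, and use the subscript LZ for the incremental parsing code of Ziv and Lempel [7]. We do not consider the cost of computing (1).

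### 3) Random decimation

A *schedule* is a nonincreasing function $d:[1,\infty)\to(0,1]$ such that $d(t)\to0$ and, for some $\gamma\in(0,1)$, $d(t)\ge t^{\gamma-1}$ for all large $t$. In *random decimation*, each $t$ belongs to $A$ with probability $d(t)$, independently of the other positions and of $x$. The words "with probability 1" then refer to the pair $(x,A)$, and the source may not depend on the realization of $A$.

A schedule has *ratio* $r\in[0,1]$ if
$$\lim_{t\to\infty}\frac{d(t)}{d((\log t)^a)}=r\qquad\text{for every }a>0.\tag{2}$$
Schedules that eventually equal $t^{\gamma-1}$, $1/\log t$ or $1/\log\cdots\log t$ have ratio 0.

## III. Comparison with the Neyman–Pearson test at every sample size

We begin with the extension of the result of [1] to sets of positive density. No regularity of the set is needed, and $e_{NP}(n)$ need not converge.

**Theorem 1.** *Let $\liminf|A_n|/n>0$ and let $\phi$ be a universal code. Then for every source, with probability 1,*
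$$\lim_{n\to\infty}\big(e_{NP}(n)-e_\phi(n)\big)=0.$$

The next theorem shows that no bound $|A_n|\ge f(n)$ with $f(n)=o(n)$ can replace the density assumption, whatever test is used.

**Theorem 2.** *Let $A$ be a thin reading set, or a random decimation with any schedule. For every test $\tau$ there are a source and a sequence $n_k\to\infty$ such that, with probability 1,*
$$e_{NP}(n_k)\to1,\qquad e_\tau(n_k)\to0.$$

In particular, a reading set with nondecreasing gaps admits a test with the property in Theorem 1 if and only if its gaps are bounded.

For the usual sparse sets the failure is not confined to a subsequence.

**Theorem 3.** *Suppose that one of the following holds:*

1. *$A$ is the set of primes.*
2. *There are a schedule $d$ of ratio 0 and a constant $K$ such that the gap following each large $t\in A$ lies between $1/(Kd(t))$ and $K/d(t)$, and $A$ is infinite.*

*Then for every test $\tau$ there is a source such that, with probability 1,*
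$$\lim_{n\to\infty}e_{NP}(n)=1,\qquad\lim_{n\to\infty}e_\tau(n)=0.\tag{3}$$

The second case includes the positions $\lfloor k^\alpha\rfloor$ for $\alpha>1$, as well as $\lfloor k\log k\rfloor$ and $\lfloor k\log\log k\rfloor$.

All our counterexamples have zero entropy, so without decimation every universal code detects them with exponent 1. They are drawn from a distribution that does not depend on the test. Consequently one source defeats any given countable family of tests, for instance all computable tests.

## IV. Asymptotically optimal tests under random decimation

Theorem 2 leaves open whether a test can attain every exponent that the NP test maintains at all large sample sizes. The following theorem determines how much of such an exponent can be guaranteed.

**Theorem 4.** *Consider random decimation with a schedule of ratio $r$. For $r>0$ and $c\in[0,1]$ put*
$$g_r(c)=\max\Big\{0,\ 1-\frac{1-c}{r}\Big\}.$$

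*(a) Let $r>0$. If a source has $c_{NP}\ge c$ with probability 1, then $c_{LZ}\ge g_r(c)$ with probability 1.*

*(b) Let $r>0$. For every $c\in[0,1]$ and every test $\tau$ there is a source such that, with probability 1, $c_{NP}\ge c$ and $\limsup_n e_\tau(n)\le g_r(c)$.*

*(c) Let $r=0$. For every test there is a source for which (3) holds with probability 1.*

The existence of an optimal test can be decided without the regularity assumption (2).

**Theorem 5.** *Consider random decimation with any schedule $d$. If*
$$\lim_{t\to\infty}d(2^t)/d(t)=1,\tag{4}$$
*then $c_{LZ}=c_{NP}$ with probability 1 for every source. If (4) fails, then for every test $\tau$ there is a source such that $c_\tau=0<c_{NP}$ with probability 1.*

The formula for $g_r$ has a simple interpretation. At time $n$ a test can afford to learn blocks of length about $\log n$. The hypothesis on the NP test concerns such blocks read at density $d(\log n)$, and bounds their information by $(1-c)d(\log n)$ bits per position. These blocks are now read only at density $d(n)\approx r\,d(\log n)$. In the worst case the digits still read retain as much of that information as they can hold, namely $\min\{1,(1-c)/r\}$ bits each.

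As an example, let $s$ be the continuous version of $\log^*$ defined by $s(t)=t-1$ for $1\le t\le2$ and $s(2^t)=s(t)+1$. Its slope tends to zero, so
$$s(t^a)-s(t)=s(\log\log t+\log a)-s(\log\log t)\to0.$$
Hence $d(t)=r^{s(t)}$ has ratio $r$ for $0<r<1$. For $d(t)=2^{-s(t)}$, an NP exponent $3/4$ guarantees $1/2$ and no more, while an NP exponent $1/2$ guarantees nothing. Yet this schedule still reads one digit in 32 at time $2^{65536}$. For $d(t)=2^{-\sqrt{s(t)}}$ the lower exponent suffers no loss.

We have not classified all deterministic reading sets. Those of lower density zero that are not thin are not covered by our theorems.

## V. Appendix

We first record the standard relation between ranks and probabilities; compare [9].

**Lemma 1.** *If a statistic $Q\ge0$ satisfies $\sum_yQ(y)\le1$, then*
$$e_Q(n)\ge1+\frac{\log Q(x_{A_n})}{|A_n|}.\tag{5}$$
*For every reading set, source and test, with probability 1,*
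$$e_{NP}(n)=1+\frac{\log\nu(x_{A_n})}{|A_n|}+o(1),\qquad e_\tau(n)\le e_{NP}(n)+o(1).\tag{6}$$

*Proof.* At most $1/Q(y)$ words $z$ have $Q(z)\ge Q(y)$, which gives (5).

Let $R(y)=2^{|A_n|}\pi_\tau(y)$. The $k$-th word in decreasing order of $\tau$ has $R\ge k$, so $\sum_y1/R(y)\le n+1$. The words with $\nu(y)R(y)<n^{-3}$ therefore have total probability at most $(n+1)n^{-3}$. By the Borel–Cantelli lemma, for all large $n$,
$$e_\tau(n)\le1+\frac{\log\nu(x_{A_n})+3\log n}{|A_n|}.$$
This also applies to the NP test. Together with (5) for $Q=\nu$, it gives (6). ∎

*Proof of Theorem 1.* Consider
$$R_n=\frac{2^{-|\phi(x_1\ldots x_n)|}}{\nu(x_1\ldots x_n)}\cdot\frac{\nu(x_{A_n})}{Q_\phi(x_{A_n})}.$$
Summing first over the unread digits shows that $E_\nu R_n\le1$. Hence almost surely $R_n\le n^2$ for all large $n$. By universality and the Shannon–McMillan–Breiman theorem [8], the first factor is $2^{o(n)}$. Thus $\log Q_\phi(x_{A_n})\ge\log\nu(x_{A_n})-o(n)$. Since $n=O(|A_n|)$, Lemma 1 completes the proof. ∎

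### The construction of the sources

Fix real numbers $b_1,b_2,\ldots\ge1$ and put
$$w_n=\min_{i\ge1}\,(n2^{-i}+2)(b_i+4i+6).$$
Call $F\subset[1,n]$ *$n$-admissible* if there is $j\ge0$ such that:

- for $1\le i\le j$, every interval of length $2^i$ contains at most $b_i$ points of $F$;
- for $i>j$, we have $b_i+2i\ge4\log n$.

**Lemma 2.** *There is a stationary measure $\lambda$ with the following properties.*

*(i) Almost every ergodic component of $\lambda$ gives positive probability to at most $2^{w_n}$ words of length $n$, for every $n$.*

*(ii) For every $n$-admissible $F$ and every $S\subset\{0,1\}^F$,*
$$\lambda\{x_F\in S\}\le2|S|\,2^{-|F|+4\kappa(F)}+n^{-2}.$$

*Proof.* We build random lists $C_i$ of words of length $2^i$, with repetitions allowed. Let $C_0=(0,1)$ and $N_i=\lceil2^{b_i}\rceil2^{3i+4}$. Given $C_0,\dots,C_{i-1}$, draw $N_i$ independent words, each a concatenation of two independent uniform entries of $C_{i-1}$. The list $C_i$ consists of these words and their bitwise complements.

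Let $P_i$ be the law of a uniform entry of $C_i$. It is invariant under complementation, so each single digit is uniform. Given the lists, form a process $X^{(i)}$ by concatenating independent words with law $P_i$ and deleting an initial segment whose length is uniform in $[0,2^i-1]$. This process is stationary given the lists.

*Step 1: projections of the lists.* Let $G_i$ be the event that, for all $F\subset[1,2^i]$ with $|F|\le b_i$,
$$\max_yP_i(y_F)\le(1+2^{-i})\,q_F,\qquad\text{where }q_F=\max_y(P_{i-1}\times P_{i-1})(y_F).$$
Given the earlier lists, $P_i(y_F)$ is the average of $N_i$ independent $[0,1]$-valued variables whose mean is at most $q_F$. Also $q_F\ge2^{-|F|}\ge2^{-b_i}$. By Chernoff's inequality, a given pair $(F,y_F)$ violates the bound with probability at most
$$\exp(-4^{-i}N_iq_F/3)\le\exp(-2^{i+4}/3).$$
There are at most $3^{2^i}$ pairs, so $G_i$ fails with probability at most $\exp(-4\cdot2^i)$. Hence $G=\bigcap_{i\ge1}G_i$ has probability at least $1/2$.

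Let $F$ be $n$-admissible with index $j$, and suppose that $G_1,\dots,G_j$ hold. Fix the length of the deleted segment of $X^{(j)}$. Its blocks are then independent. Halve the blocks repeatedly. Apply $G_i$ to each block of length $2^i$ that contains at least two points of $F$, and stop at blocks with at most one point, where the projection is exactly uniform. This bounds the probability of any pattern on $F$ by
$$2^{-|F|}\prod_{i\le j}(1+2^{-i})^{k_i},$$
where $k_i$ counts the blocks of length $2^i$ with at least two points of $F$.

Charge each such block to a pair of consecutive points of $F$ inside it. A pair at distance $g$ is charged at most once on each level, and only when $2^i>g$. Its contribution to the logarithm of the product is at most $\sum_{2^i>g}2\cdot2^{-i}\le4/g$. Therefore, on $G_1\cap\dots\cap G_j$,
$$\Pr\{X^{(j)}_F\in S\mid C_0,\dots,C_j\}\le|S|\,2^{-|F|+4\kappa(F)}.\tag{7}$$

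*Step 2: the higher lists are invisible.* Fix $C_0,\dots,C_{i-1}$, but not $C_i$. The first $n$ digits of $X^{(i)}$ meet at most $n$ blocks. Each block selects the index of one of the $N_i$ drawn words, and possibly complements that word. Two indices coincide with probability at most $n^2/N_i$.

Given distinct indices, the blocks are independent with law $P_{i-1}\times P_{i-1}$. Concatenating such independent blocks, with a uniform initial deletion, gives the law of $X^{(i-1)}$. So the laws of the first $n$ digits of $X^{(i)}$ and $X^{(i-1)}$ differ by at most $n^2/N_i$ in total variation.

It follows that, given $C_0,\dots,C_j$, the corresponding distance between $X^{(J)}$ and $X^{(j)}$ for any $J>j$ is at most
$$\sum_{i>j}\frac{n^2}{N_i}\le n^{-2}\sum_{i>j}2^{-i-4}\le\frac{n^{-2}}2.\tag{8}$$
Here we used the second condition of admissibility.

*Step 3: passage to the limit.* Let $\lambda_J$ be the law of $X^{(J)}$ conditioned on $G$. It is stationary, and
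$$\lambda_J\{x_F\in S\}\le2\Pr\big(G_1\cap\dots\cap G_j\cap\{X_F^{(J)}\in S\}\big).$$
By (7) and (8), $\lambda_J$ satisfies the inequality in (ii) when $J>j$. Any weak limit point $\lambda$ of the $\lambda_J$ is therefore stationary and satisfies (ii).

For $J\ge i$, the sequence $X^{(J)}$ is a shifted concatenation of entries of $C_i$. So it has at most $2^i(2N_i)^{n2^{-i}+2}$ distinct subwords of length $n$. This property defines a closed set of sequences, and hence holds $\lambda$-almost surely for all $i$ and $n$. The same is then true for almost every ergodic component. A typical sequence of an ergodic measure contains every word of positive probability. Since $\log(2N_i)\le b_i+3i+6$, we obtain (i). ∎

### Two preliminary steps

For random decimation put $m(n)=\sum_{t\le n}d(t)$, so that $m(n)\ge nd(n)\ge n^\gamma$ for large $n$. We need the following concentration bound.

For each $n$, let $\xi_1,\dots,\xi_n$ be indicators with $\xi_t\le\mathbf 1\{t\in A\}$. Suppose that $\xi_t$ depends only on the independent choices made at positions $t,\dots,t+L-1$, where $L\le(\log n)^{O(1)}$. Then, with probability 1,
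$$\sum_{t\le n}\xi_t=\sum_{t\le n}E\xi_t+o(m(n)).\tag{9}$$
Indeed, the indicators in a residue class modulo $L$ are independent and have total variance at most $m(n)$. For $0<\varepsilon\le1$, Bernstein's inequality bounds the probability of a total deviation $\varepsilon m(n)$ by $2L\exp(-\varepsilon^2m(n)/(3L^2))$. This is summable in $n$.

In particular $|A_n|\sim m(n)$ almost surely. For every integer $g\geq 1$ we also have
$$\kappa(A_n)\le|A_n|/g+|\{t\in A_n:A\cap(t,t+g)\ne\emptyset\}|.\tag{10}$$
The last term has expectation at most $g\sum_{t\le n}d(t)^2=o(m(n))$. By (9), a random decimation is almost surely a thin reading set.

The next lemma turns admissible sets into counterexamples.

**Lemma 3.** *Let $A$ be a thin reading set or a random decimation, and let $\mathcal N\subset\mathbb N$ be a fixed infinite set. Suppose that, as $n\to\infty$ in $\mathcal N$, the set $A_n$ contains an $n$-admissible set of size at least $(\beta-o(1))|A_n|$ (almost surely, in the random case). Then for every test there is a source such that, with probability 1,*
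$$e_{NP}(n)\ge1-\frac{w_n}{|A_n|}\ \text{ for all large }n,\qquad\limsup_{n\in\mathcal N}e_\tau(n)\le1-\beta.$$

*Proof.* Fix $A$ and $\varepsilon>0$. At most $2^{(\beta-\varepsilon)|A_n|}$ words have p-value at most $2^{-(1-\beta+\varepsilon)|A_n|}$. Project these words onto the admissible set $F$, and apply Lemma 2(ii). Since $\kappa(F)\le\kappa(A_n)=o(|A_n|)$,
$$\lambda\{e_\tau(n)\ge1-\beta+\varepsilon\}\le2^{-(\varepsilon-o(1))|A_n|}+n^{-2}.$$
This is summable over $\mathcal N$. So the second assertion holds for $\lambda$-almost every $x$, and hence for almost every ergodic component $\nu$. In the random case, Fubini's theorem gives the same conclusion for $\nu$ times the law of $A$.

Choose such a component that also satisfies Lemma 2(i). At most $2^{w_n}$ words on $A_n$ have positive probability, which gives the first assertion. ∎

Almost every component works in this proof, and $h(\nu)\le\liminf w_n/n$. This lower limit is zero in all applications below, which justifies the remarks after Theorem 3.

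### Proofs of Theorems 2–5

*Proof of Theorem 2.* Put $i_0=0$. Given $i_{k-1}$, choose $n_k$ so large that $i_k=\lceil2\log n_k\rceil$ exceeds $i_{k-1}$ and
$$2^{i_{k-1}}\kappa(A_{n_k})\le|A_{n_k}|/k.$$
For random $A$, require this inequality with probability at least $1-2^{-k}$. It then holds almost surely for all large $k$.

Set $b_i=1$ for $i\in\{i_1,i_2,\dots\}$ and $b_i=2^i$ otherwise. Delete from $A_{n_k}$ every point whose successor in $A_{n_k}$ is at distance less than $2^{i_{k-1}}$. At most $|A_{n_k}|/k$ points are deleted. The remaining set is $n_k$-admissible with $j=i_k-1$. Taking $i=i_k$ in the definition of $w_n$ gives $w_{n_k}=O(\log n_k)=o(|A_{n_k}|)$. Now apply Lemma 3 with $\beta=1$ and $\mathcal N=\{n_k\}$. ∎

We shall use the following operation. To *prune* a finite set $B$ up to level $j$, delete simultaneously every $t\in B$ such that
$$|B\cap(t,t+2^i)|>b_i-1\quad\text{for some }1\le i\le j.$$
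The result satisfies the first condition of admissibility, as one sees by considering its leftmost point in any interval of length $2^i$.

*Proof of Theorem 3, case 1.* We use the classical sieve bound [10, Theorem 3.11]. Uniformly in $g\ge1$, the number of primes $p\le n$ with $p+g$ prime is
$$O\Big(\frac g{\varphi(g)}\cdot\frac n{\log^2n}\Big),$$
where $\varphi$ is Euler's function. Since $\sum_{g\le L}g/\varphi(g)=O(L)$, there are $O(Ln/\log^2n)$ such pairs with $g\le L$. As $|A_n|\asymp n/\log n$, (10) shows that the primes are thin.

Take $b_i=2^{2i/3}$. Choosing $n\le2^i<2n$ gives $w_n=O(n^{2/3})=o(|A_n|)$. Let $j$ be least with $b_j\ge4\log n$, so that $2^j=O(\log^{3/2}n)$. Pruning $A_n$ up to level $j$ deletes at most
$$\sum_{i\le j}\frac{O(2^in/\log^2n)}{b_i-1}=O\Big(\frac{2^{j/3}n}{\log^2n}\Big)=o(|A_n|)$$
points and leaves an $n$-admissible set. Apply Lemma 3 with $\beta=1$ and $\mathcal N=\mathbb N$. ∎

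*Parameters for a schedule.* The remaining counterexamples use a common choice of the $b_i$. Given a schedule $d$, put $a=3/\gamma$. For $n\ge2$, let $j=j(n)$ be least with $2^{\gamma j/2}\ge4\log n$, and put
$$\rho_n=\frac{d(n^{\gamma/2})}{d((\log n)^a)}.$$
Let $u_i$ be a positive nonincreasing sequence with limit $u$, such that $u_i\ge1/i$ for large $i$. Define
$$b_i=1+u_i\,2^i\,d(i2^i).\tag{11}$$
This choice has three properties.

First, $b_i-1\ge2^{\gamma i/2}$ for large $i$. Hence $\sum_i1/(b_i-1)<\infty$, and for large $n$ the second condition of admissibility holds with $j=j(n)$.

Second, the least $i$ with $i2^i\ge n$ satisfies $2^i=o(n)$ and $n2^{-i}\le i$. Using this $i$ gives
$$w_n\le(n+2^{i+1})u_id(n)+O(\log^2n)=(u+o(1))\,nd(n).\tag{12}$$

Third, $j2^j\le(\log n)^a$ for large $n$. By monotonicity,
$$b_i-1\ge\frac{u_{j(n)}}{\rho_n}\,2^i\,d(n^{\gamma/2})\qquad(1\le i\le j(n)).\tag{13}$$

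Suppose that $d$ has ratio 0. Then $\rho_n\to0$, because $(\log n)^a\le(\log n^{\gamma/2})^{2a}$ for large $n$. In this case we take
$$u_i=\max\Big\{\frac1i,\ \sup_{n:\,j(n)\ge i}\sqrt{\rho_n}\Big\},\qquad\text{so that }u=0\text{ and }\frac{u_{j(n)}}{\rho_n}\to\infty.\tag{14}$$

*Proof of Theorem 3, case 2.* The gaps tend to infinity, and $|A_n|\ge nd(n)/K-O(1)$. So $A$ is a thin reading set. Use (11) and (14). Then $w_n=o(|A_n|)$ by (12).

The set $F=A\cap(n^{\gamma/2},n]$ has size $(1-o(1))|A_n|$. An interval of length $2^i$ contains at most $1+K2^id(n^{\gamma/2})$ of its points. By (13) and (14), $F$ is $n$-admissible for large $n$. Apply Lemma 3 with $\beta=1$ and $\mathcal N=\mathbb N$. ∎

Theorems 4 and 5 follow from two further lemmas, one for each direction.

**Lemma 4.** *Consider random decimation with the parameters (11). Let $0<\beta\le1$ and $\eta>0$. Suppose that $u_{j(n)}/\rho_n\ge(1+\eta)\beta$ for all $n$ in an infinite set $\mathcal N$. Then almost surely, as $n\to\infty$ in $\mathcal N$, the set $A_n$ contains an $n$-admissible set of size at least $(\beta-o(1))|A_n|$.*

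*Proof.* Retain each point of $A$ independently with probability $\beta$. Let $B$ be the set of retained points in $(n^{\gamma/2},n]$, and prune it up to level $j(n)$. For large $n$ the result is $n$-admissible.

Put $v_n=\beta d(n^{\gamma/2})$. Given $t\in B$, the number $|B\cap(t,t+2^i)|$ has mean and variance at most $v_n2^i$. By (13), $v_n2^i\le(b_i-1)/(1+\eta)$ for $i\le j(n)$. Chebyshev's inequality therefore bounds the conditional probability that $t$ is deleted by
$$\Big(\frac{1+\eta}{\eta}\Big)^2\sum_{i\le j(n)}\frac{v_n2^i}{(b_i-1)^2}.$$
The $i$-th term of the sum is at most $1/(b_i-1)$, and it tends to zero for each fixed $i$. By dominated convergence, the bound tends to zero.

The pruned set thus has expected size $(\beta-o(1))m(n)$. Now apply (9) with $L=2^{j(n)}$. ∎

If $d$ has ratio $r>0$, then (2) gives $d(t^\alpha)/d(t)\to1$ for every $\alpha>0$. Iterating the case $\alpha=2$ gives $d(n)\ge(\log n)^{-o(1)}$. Also $nd(n)\le m(n)\le\sqrt n+nd(\sqrt n)$. Consequently
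$$m(n)\sim nd(n),\qquad \frac n{\sqrt{\log n}}=o(m(n)),\qquad\rho_n\to r.\tag{15}$$

**Lemma 5.** *Consider random decimation with a schedule of ratio $r>0$. For any source put $u=1-Ec_{NP}$, where the expectation is over $(x,A)$. Then $c_{LZ}\ge1-u/r$ with probability 1.*

*Proof.* *Step 1: short blocks carry little information.* Put $q=(\nu+\mu_U)/2$ and
$$Y_\ell=\frac{-\log q(x_{A_\ell})}{m(\ell)},\qquad f_\ell(x)=E_AY_\ell,$$
where $E_A$ is expectation over $A$ alone. By (6), $\limsup Y_\ell\le1-c_{NP}$ almost surely. Moreover $0\le Y_\ell\le(1+|A_\ell|)/m(\ell)$, and the last expression tends to 1 in $L^1$. So the $f_\ell$ are uniformly bounded, and $f_\ell\le E_A\min\{Y_\ell,1\}+o(1)$. Fatou's lemma gives
$$\int\limsup_\ell f_\ell\,d\nu\le u.$$

Let $T$ be the shift. Apply Birkhoff's theorem to $\sup_{\ell\ge N}f_\ell$ and then let $N\to\infty$. For $\ell=\lceil\sqrt{\log n}\,\rceil$ and almost every $x$, we get
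$$\sum_{t=0}^{n-\ell}f_\ell(T^tx)\le(u+o(1))\,n.$$
Fix such an $x$. For each $n$, choose a residue class $D\subset[0,n-\ell]$ modulo $\ell$ on which this sum is at most $(u+o(1))n/\ell$. The choice does not depend on $A$.

Let $P$ be the following distribution on $\{0,1\}^n$. The blocks $I_t=(t,t+\ell]$, $t\in D$, are independent, each with the $\ell$-digit marginal of $q$. The remaining digits, fewer than $2\ell$, are independent and uniform.

Put $Z_t=-\log P(x_{A\cap I_t})$. As functions of $A$, these variables are independent and take values between 0 and $\ell+1$. Reading more positions can only increase $Z_t$. Since $d(t+k)\le d(k)$, a monotone coupling gives
$$E_AZ_t\le m(\ell)f_\ell(T^tx).$$
By Hoeffding's inequality, $\sum_{t\in D}Z_t$ exceeds its mean by $n^{2/3}$ with probability at most $\exp(-2n^{1/3}/(\ell+1)^2)$, which is summable. By (2) and (15), $m(\ell)/\ell\sim d(n)/r$. Thus, almost surely,
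$$-\log P(x_{A_n})\le(u+o(1))\frac{n\,m(\ell)}\ell+n^{2/3}+2\ell=\Big(\frac ur+o(1)\Big)m(n).\tag{16}$$

*Step 2: the LZ code is as good as $P$.* We claim that, uniformly over $z\in\{0,1\}^n$ and the choice of $D$,
$$|\phi_{LZ}(z)|\le-\log P(z)+O\big(n/\sqrt{\log n}\big).\tag{17}$$
This is a block version of Ziv's inequality, and we follow its usual proof [8, Section 13.5].

The code parses $z$ into $k=O(n/\log n)$ distinct phrases and possibly one incomplete phrase. It uses at most $k\log k+O(k+\log n)$ bits. Classify the distinct phrases by their length and their starting position modulo $\ell$. Let $k_\sigma$ be the number of phrases in class $\sigma$.

Give each phrase a weight equal to the product of the $q$-probabilities of the complete blocks $I_t$ inside it. Within a class, the weights of all possible words sum to at most $2^{2\ell}$. The phrases are distinct, and $P(z)$ is at most the product of their weights. By the inequality of arithmetic and geometric means,
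$$P(z)\le\prod_\sigma(2^{2\ell}/k_\sigma)^{k_\sigma}.$$
A positive integer variable with mean at most $n/k$ has entropy at most $\log(en/k)$. Hence
$$k\log k-\sum_\sigma k_\sigma\log k_\sigma\le k\log\ell+k\log(en/k).$$
Combining the two estimates gives
$$k\log k\le-\log P(z)+2\ell k+k\log\ell+k\log(en/k),$$
which proves (17).

Sum the resulting bound on $2^{-|\phi_{LZ}(z)|}$ over all $z$ that agree with $x$ on $A_n$. By (15), this gives $Q_{LZ}(x_{A_n})\ge P(x_{A_n})2^{-o(m(n))}$. Now (16) and (5) prove the lemma. ∎

*Proof of Theorem 4.* Part (a) follows from Lemma 5, since $u\le1-c$ and $c_{LZ}\ge0$.

In part (b), for $c=1$ take the source concentrated on $000\ldots$. For $c<1$, use (11) with $u_i=u=1-c$. By (15), the hypothesis of Lemma 4 holds for all large $n$ whenever $0<\beta<\min\{1,u/r\}$. Let $\beta$ increase to this minimum along a sequence. Lemma 3 then applies with $\beta=\min\{1,u/r\}$ and $\mathcal N=\mathbb N$, and gives $\limsup e_\tau(n)\le g_r(c)$. By (12) and $|A_n|\sim m(n)\ge nd(n)$, the same source has $c_{NP}\ge1-u=c$.

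For part (c), use (14). Lemmas 4 and 3 apply with $\beta=1$, and (12) gives $w_n=o(|A_n|)$. ∎

*Proof of Theorem 5.* Suppose that (4) holds. By monotonicity, $d(t^\alpha)/d(t)\to1$ for every $\alpha>0$, so $d$ has ratio 1. Lemma 5 and (6) give
$$Ec_{NP}\le c_{LZ}\le c_{NP}\quad\text{with probability 1}.$$
A bounded variable that is almost surely at least its mean equals that mean. Hence $c_{LZ}=c_{NP}$ with probability 1.

Now suppose that (4) fails. We first show that $\liminf\rho_n<1$. Otherwise $\rho_n\to1$, because $\rho_n\le1$ for large $n$. Put $\psi(t)=(\log t)^{2a}$ and $n=\lceil t^{2/\gamma}\rceil$. For large $t$ we have $t\le n^{\gamma/2}$ and $(\log n)^a\le\psi(t)\le t$, so
$$1\ge\frac{d(t)}{d(\psi(t))}\ge\rho_n\to1.$$
Apply this twice. Since $\psi(\psi(t))\le\log t$ for large $t$, we obtain $d(t)/d(\log t)\to1$. This is (4), a contradiction.

Choose $u$ with $\liminf\rho_n<u<1$, and use (11) with $u_i=u$. For some $\eta>0$, the set $\mathcal N=\{n:u/\rho_n\ge1+\eta\}$ is infinite. Lemmas 4 and 3 with $\beta=1$ give a source for which $e_\tau(n)\to0$ along $\mathcal N$, so that $c_\tau=0$. By (12), this source has $c_{NP}\ge1-u>0$. ∎
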